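\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\fm{\check f}
\def\flow{f_{\mathrm{low}}}
\def\fbest{f_{\mathrm{best}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The worst-case complexity of fast proximal algorithms\\ for nonsmooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast proximal algorithms of Ouorou move the stability center of a cutting plane method by Nesterov's extrapolation after every oracle call. Their known estimates add to an $O(1/k^2)$ term an accumulated error of undetermined size, and do not imply convergence. We prove that the fast proximal cutting plane algorithm converges, and that its worst-case rate is $k^{-2/n+o(1)}$ in every dimension $n\ge4$. With G\"uler's second momentum term, it fails to converge on a problem in nine variables, although no cut is ever discarded. The fast level algorithm can need exponentially many steps in $n$ to reach a fixed accuracy, even on smooth strongly convex functions. With constant momentum coefficients $\alpha,\beta\in[0,1)$, its complexity is independent of the dimension if and only if $3\alpha+\beta+\alpha\beta\le1$.
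\end{abstract}

\section{Introduction}
Let $f:\R^n\to\R$ be a convex function, to be minimized over a convex compact set $S$ of diameter $D$, with optimal value $f^*=f(x^*)$. At a test point $y^k\in S$, an oracle returns $f(y^k)$ and a subgradient $g^k$ of norm at most $M$. These data define the cuts and the model
\[
\ell_k(x)=f(y^k)+\ip{g^k}{x-y^k},\qquad \fm_k=\max_{0\le j\le k}\ell_j .
\]
Building on \cite{OuA}, Ouorou \cite{OuB} proposed three algorithms which call the oracle once per step, solve one quadratic problem, and use no descent test. They are the fast proximal cutting plane algorithm (FPCPA), the fast level algorithm (FLA) and the fast doubly stabilized algorithm (FDSA). Each starts from $x^0=y^0\in S$, computes $y^{k+1}$ from $\fm_k$ and the stability center $x^k$, and sets
\begin{equation}\label{center}
x^{k+1}=y^{k+1}+\alpha_k(y^{k+1}-y^k)+\beta_k(y^{k+1}-x^k).
\end{equation}
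The first coefficient is that of Nesterov \cite{Ne83},
\[
\alpha_k=\frac{\lambda_k-1}{\lambda_{k+1}},\qquad \lambda_0=1,\qquad \lambda_{k+1}=\frac{1+\sqrt{1+4\lambda_k^2}}2 .
\]
Version 1 of each algorithm has $\beta_k=0$, and version 2 has G\"uler's coefficient $\beta_k=\lambda_k/\lambda_{k+1}$ \cite{Gu92}. The estimates of \cite{OuB} have the form
\[
f(y^k)-f^*\le O(1/k^2)+\vartheta_k,\qquad
\vartheta_k=\lambda_{k-1}^{-2}\sum_{i=0}^{k-1}\lambda_i^2\varepsilon_i,\qquad
\varepsilon_i=f(y^{i+1})-\fm_i(y^{i+1}).
\]
The errors $\varepsilon_i$ are produced by the algorithm and cannot be prescribed. Accelerated methods are known to accumulate errors \cite{DGN14}, but here the model keeps improving and $\varepsilon_i\to0$. The question is which of these two effects prevails.

We answer this question. FPCPA1 converges, and the exponent of its worst-case rate is exactly $2/n$ for all $n\ge4$ (Section~\ref{s-prox}). FPCPA2 need not converge (Section~\ref{s-guler}). This settles, as regards the worst case, the question of the benefit of G\"uler's term raised in \cite{OuB}. Both versions of FLA have exponential complexity, and we find exactly how much constant momentum a level method can bear (Section~\ref{s-level}). Section~\ref{s-dbl} draws a consequence for FDSA.

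We know of no earlier convergence proof or lower bound for these algorithms. The bundle methods with proved accelerated rates \cite{Lan15,FS25,LMZ25,ZYYW26,LZ26} use an inner loop or take cuts at extrapolated points, and their acceleration relies on smoothness of $f$. With only its last cut, FPCPA1 is a heavy-ball method, for which cycles \cite{LRP16,GTD23} and lower bounds \cite{MZ26} are known. Like \cite{GTD23}, we prescribe a rotating trajectory and then interpolate a function. Cycles cannot serve here, since the model is exact at every point already visited. Our trajectories have to avoid their own past, and this is how the dimension enters, as it does in the classical example for Kelley's method \cite[\S3.3.2]{Ne04}. The bound $\alpha<1/3$ is due to Alvarez and Attouch \cite{AA01} for the inertial proximal method, and the sharpness of such conditions for fixed point iterations is examined on rotations in \cite{CP24}. Our upper bound for FLA adapts the argument of \cite{AA01}. The main new point there is the converse, for convex minimization with a complete bundle.

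We write $v^k=y^k-y^{k-1}$ and $p^k=x^k-y^{k+1}$. With $v^0=p^{-1}=0$, the rule \eqref{center} becomes
\begin{equation}\label{rec}
p^k+\beta_{k-1}p^{k-1}=\alpha_{k-1}v^k-v^{k+1},\qquad k\ge0 .
\end{equation}
Thus $\{y^k\}$ determines $\{p^k\}$, and conversely once $y^0$ is given. Since $\lambda_{k+1}-\lambda_k\to1/2$, we have $1-\alpha_k\sim3/k$, and $1-\beta_k\sim1/k$ in version 2. In particular $\sum_k\alpha_1\cdots\alpha_k<\infty$. The letters $c$ and $C$ denote positive constants which may change from line to line.

\section{Rate of the fast proximal cutting plane algorithm}\label{s-prox}
For a fixed proximity parameter $\mu>0$, FPCPA computes
\begin{equation}\label{prox}
y^{k+1}=\arg\min_{x\in S}\Big\{\fm_k(x)+\frac\mu2\|x-x^k\|^2\Big\}.
\end{equation}
The next two theorems give the rate of version 1.

\begin{theorem}\label{t-up}
Let $n\ge4$. The points generated by FPCPA1 satisfy $f(y^k)\to f^*$ and, for $N\ge2$,
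\[
\min_{1\le k\le N}f(y^k)-f^*\le\Big(\frac1N\sum_{k=1}^N\big(f(y^k)-f^*\big)^2\Big)^{1/2}\le C\mu D^2\,\frac{\log N}{N^{2/n}},
\]
where $C$ depends only on $n$ and $M/(\mu D)$.
\end{theorem}

\begin{theorem}\label{t-low}
Let $n\ge4$, $\mu>0$ and $\gamma>2/n$. There are a Lipschitz convex function on $\R^n$, a ball $S$ and a starting point for which FPCPA1 satisfies
\[
f(y^k)-f^*\ge ck^{-\gamma}\quad\text{for all }k\ge1,
\]
and $\vartheta_k\ge ck^{1-2\gamma}$ for all large $k$.
\end{theorem}

We record three consequences before the proofs.
\begin{enumerate}
\item With $k$ cuts, one can approximate $f$ on the whole of $S$ within $O(k^{-2/n})$ \cite{Du74,BI75}. In the worst case, FPCPA1 is thus essentially no faster than learning $f$ everywhere. The rate $O(k^{-1/3})$ of the classical proximal bundle method \cite{Ki00} is better as soon as $n\ge7$.
\item For $n\ge5$ we may take $\gamma<1/2$, and then $\vartheta_k\to\infty$. Lemma~1 of \cite{OuB}, which asserts that $\{\vartheta_k\}$ is bounded, therefore fails in these dimensions.
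\item A problem with $n\le3$ can be embedded in $\R^4$. Hence FPCPA1 converges in every dimension.
\end{enumerate}

The upper bound starts from a version of the packing argument of \cite{Du74,BI75}.

\begin{lemma}\label{l-pack}
Let $A$ be an invertible matrix, $\bar x\in\R^n$ and $a,b,\eta>0$. At most $(1+2/\sqrt\eta)^n$ indices $k\ge1$ satisfy $\|A(y^k-\bar x)\|\le a$, $\|A^{-T}g^k\|\le b$ and $\varepsilon_{k-1}\ge\eta ab$.
\end{lemma}

\begin{proof}
For these indices, $z^k=A(y^k-\bar x)/a+A^{-T}g^k/b$ has norm at most $2$. If $j<k$ are two of them,
\[
\eta ab\le f(y^k)-\ell_j(y^k)\le\ip{g^k-g^j}{y^k-y^j}\le\frac{ab}4\|z^k-z^j\|^2 .
\]
The open balls of radius $\sqrt\eta$ around the $z^k$ are disjoint, and we compare volumes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-up}]
By scaling, assume $\mu=D=1$ and $f^*=0$. We may also assume that $S$ has interior points, since restriction to its affine hull only improves the counts below. Lemma~\ref{l-pack} with $A=I$ and the bound $\varepsilon_k\le2M$ give
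\begin{equation}\label{count}
\#\{k:\varepsilon_k>t\}\le Ct^{-n/2},\qquad t>0 .
\end{equation}
Let $m_k=\fm_k(y^{k+1})$, and let $\theta_k\in[0,1]$ be the multiplier of the last cut in \eqref{prox}, with $\theta_0=1$. The optimality conditions yield, for $x\in S$,
\begin{equation}\label{agg}
m_k+\ip{p^k}{x-y^{k+1}}\le\theta_k\ell_k(x)+(1-\theta_k)\fm_{k-1}(x)\le f(x).
\end{equation}
Put $\tau_k=\max\{\|p^k\|,\varepsilon_k\}$, which is bounded by \eqref{rec}. Taking $x=x^*$ and using $m_k+\varepsilon_k=f(y^{k+1})\ge0$, we get
\[
|m_k|\le\tau_k,\qquad f(y^{k+1})\le2\tau_k .
\]
Next take $x=y^k$ and use $\|p^k+v^{k+1}\|\le\|v^k\|$. The bounded sequence $E_k=m_k+\frac12\|v^{k+1}\|^2$ then satisfies
\begin{equation}\label{energy}
E_k+\tfrac12\|p^k\|^2\le E_{k-1}+\theta_k\varepsilon_{k-1},\qquad k\ge1 .
\end{equation}

\emph{Convergence.} Let $E_{k_i}\to\bar E=\limsup E_k$. As $\varepsilon_k\to0$, induction on $j$ in \eqref{energy} shows that $E_{k_i-j}\to\bar E$ and $p^{k_i-j}\to0$ for each $j\ge0$. Hence $m_{k_i}\to0$ and, by \eqref{rec}, $v^{k_i+1-j}-v^{k_i+1}\to0$. A sum of $j$ consecutive vectors $v^k$ has norm at most $1$, so $\limsup_i\|v^{k_i+1}\|\le1/j$ for every $j$. Thus $\bar E=0$, and $0\le f(y^{k+1})\le E_k+\varepsilon_k$ gives $f(y^k)\to0$.

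\emph{Rate.} Let $\delta=N^{-2/n}$. For $1\le k\le N$, let $t_k$ be the least of the numbers $\delta,2\delta,4\delta,\dots$ which is at least $\max\{\tau_{k-1},\tau_k\}$. Only $O(\log N)$ values occur. Fix one of them, $t$, and let $Q=\{x\in S:f(x)\le2t\}$. By John's theorem \cite{Jo48}, there are $A$ and $\bar x$ with
\[
\{x:\|A(x-\bar x)\|\le1\}\subset Q\subset\{x:\|A(x-\bar x)\|\le n\}.
\]
Suppose $t_k=t$. Then $y^k\in Q$, and $b_k=\max\{t,\|A^{-T}g^k\|\}$ lies in $[\delta,C]$. Since $\ell_k\le2t$ on $Q$, we have $\ell_k(\bar x)\le2t-\|A^{-T}g^k\|$. The left-hand side of \eqref{agg} at $\bar x$ is at least $-2t$, and it follows that $\theta_kb_k\le4t$. In other words, a steep cut receives a small multiplier. Therefore
\[
\theta_k\varepsilon_{k-1}\le4t\eta_k,\qquad\text{where }\eta_k=\varepsilon_{k-1}/b_k\le1 .
\]
Apply Lemma~\ref{l-pack} in each dyadic range of $b_k$. At most $C\eta^{-n/2}\log N$ indices have $t_k=t$ and $\eta_k>\eta$, whence
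\[
\sum_{k:\,t_k=t}\Big(\theta_k\varepsilon_{k-1}-\frac{t^2}{32}\Big)\le4t\int_{t/128}^\infty C\eta^{-n/2}\log N\,d\eta\le Ct^{2-n/2}\log N\le CN\delta^2\log N .
\]
The last step uses $n\ge4$. Summing over $t$, with $t_k^2\le\delta^2+4\tau_{k-1}^2+4\tau_k^2$, we obtain
\[
\sum_{k=1}^N\theta_k\varepsilon_{k-1}\le\frac14\sum_{k=0}^N\tau_k^2+CN\delta^2\log^2N .
\]
Moreover \eqref{count} gives $\sum_{k=0}^N\varepsilon_k^2\le C\sum_{j=1}^{N+1}j^{-4/n}\le CN\delta^2\log N$. Summing \eqref{energy} and using $N\delta^2\ge1$, we conclude that
\[
\frac12\sum_{k=0}^N\tau_k^2\le\frac14\sum_{k=0}^N\tau_k^2+CN\delta^2\log^2N .
\]
The estimate follows from $f(y^{k+1})\le2\tau_k$.
\end{proof}

Our examples are built from their trajectories. It suffices to treat $\mu=1$ and then multiply $f$ by $\mu$. Given bounded sequences $y^k,g^k,f_k$, define $p^k$ by \eqref{rec} and set
\[
\ell_j(x)=f_j+\ip{g^j}{x-y^j},\qquad \sigma(j,k)=f_k-\ell_j(y^k),\qquad f=\sup_j\ell_j .
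\]
The function $f$ is convex and Lipschitz. The pairs $(f_k,g^k)$ are valid oracle answers provided that
\begin{equation}\label{c1}
\sigma(j,k)\ge0\quad\text{for all }j,k .
\end{equation}
For any $S$ containing the trajectory, $y^{k+1}$ solves \eqref{prox} provided that
\begin{equation}\label{c2}
g^k=p^k\quad\text{and}\quad\sigma(j,k+1)\ge\sigma(k,k+1)\ \text{ for all }j<k,
\end{equation}
because then $p^k\in\partial\fm_k(y^{k+1})$.

The trajectory of Theorem~\ref{t-low} turns around the origin by angles of size $h$, in a plane which drifts so that nearly $h^{-n}$ different places are visited. The following lemma supplies the drift. The subscripts $s,t$ of $W$ denote derivatives, and $W^{(i)}$ is its $i$th coordinate.

\begin{lemma}\label{l-sweep}
Let $d=n-2\ge2$. There are orthonormal vectors $a(s),b(s)\in\R^n$, $s\ge1$, whose derivatives are locally Lipschitz and orthogonal to $\Pi(s)=\operatorname{span}\{a(s),b(s)\}$, such that $W(t,s)=a(s)\cos t+b(s)\sin t$ has the following properties.
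\begin{enumerate}
\item[(a)] $0.95\le\|W_s\|\le1$, $\|W_{ss}\|\le Cs^{1/d}$ almost everywhere, and $(W^{(1)})^2+(W_t^{(1)})^2\ge0.9$.
\item[(b)] If $|s'-s|\le cs^{1-1/d}$, then for all $t,t'$,
\[
\|W(t',s')-W(t,s)\|\ge c\,|W^{(1)}(t,s)|\min\{|s'-s|,s^{-1/d}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a triangle in $\R^d$ and three affine images of $[0,1]^d$ which have its sides as main diagonals, so thin that any two meet only at their common vertex. Visit them cyclically. On the $i$th visit, follow the back-and-forth path through all points of the grid $\{0,\frac1{2i},\dots,1\}^d$, which joins the two ends of the diagonal. This visit has length of order $i^{d-1}$, and ends at an arc length of order $i^d$. Within two consecutive visits, nonadjacent edges are at distance at least $c/i$. The turning angles take finitely many values, all less than $\pi$. Round the corners by circular arcs whose radius is a small multiple of $1/i$. We get a bounded unit speed curve $\Gamma$ with $\|\Gamma''(s)\|\le Cs^{1/d}$ and
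\[
\|\Gamma(s')-\Gamma(s)\|\ge c\min\{|s'-s|,s^{-1/d}\}\quad\text{if }|s'-s|\le cs^{1-1/d}.
\]
These properties survive an invertible linear map followed by reparametrization.

Let $Jz=(-z_2,z_1,0,\dots,0)$ for $z\in\R^d$. The tangents of $\Gamma$ lie in finitely many planes, which after a generic rotation meet $\ker J$ only at $0$. Contracting along $\ker J$, we may assume $\|J\Gamma'\|\ge0.99$. We may also assume that $\sup\|\Gamma\|$ is as small as we wish. Set
\[
\Pi(s)=\big\{\big(x_1,x_2,(x_1I+x_2J)\Gamma(s)\big):x_1,x_2\in\R\big\}.
\]
Let $P(s)$ be the orthogonal projector onto $\Pi(s)$, and transport an orthonormal basis of $\Pi(1)$ by $a'=P'a$, $b'=P'b$. Then $W_s$ is the projection onto $\Pi(s)^\perp$ of $(0,0,(W^{(1)}I+W^{(2)}J)\Gamma')$. Now $\Pi(s)$ is close to the first coordinate plane, and
\[
\|(x_1I+x_2J)z\|^2=x_1^2\|z\|^2+x_2^2\|Jz\|^2 .
\]
This gives (a). The linear map $(x_1,x_2,z)\mapsto z-(x_1I+x_2J)\Gamma(s')$ has norm at most $2$ and vanishes at $W(t',s')$. Its value at $W(t,s)$ has norm at least $|W^{(1)}(t,s)|\,\|\Gamma(s)-\Gamma(s')\|$, which gives (b).
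\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-low}]
Fix $\nu\in(1/n,1/2)$ and $q>2$ with $2\nu q/(q-2)\le\gamma$, and let $F(x)=\|x\|^q/q$. For real $k\ge1$ put
\[
h=k^{-\nu},\quad r=h^{2/(q-2)},\quad t=\frac{k^{1-\nu}}{1-\nu},\quad s=\frac{k^{1-2\nu}}{1-2\nu},\quad \theta=(hs^{1/d})^{1/2},\quad Y(k)=rW(t,s).
\]
We write $h_k,r_k,\dots$ when the index matters. We have $t'=h$, $s'=h^2$ and $\nabla F(Y)=h^2Y$. Also $1/k=o(h^2)$, $h=o(\theta)$, and $\theta\to0$ because $\nu>1/n$. Steps 1 to 3 concern indices at least $k_0$, and their estimates are uniform as $k_0\to\infty$.

\emph{Step 1: the reference curve.} Differentiation gives $Y''=-h^2Y+2rh^3W_{st}+o(rh^3)$. A second difference is a symmetric average of $Y''$, and $(1-\alpha_{k-1})\|Y'\|=o(rh^3)$. Hence
\begin{equation}\label{nominal}
\alpha_{k-1}\big(Y(k)-Y(k-1)\big)-\big(Y(k+1)-Y(k)\big)=h^2Y(k)-2rh^3W_{st}+o(rh^3).
\end{equation}
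Here $W_{st}(t,s)=W_s(t+\pi/2,s)$ has norm at most $1$ and is orthogonal to $\Pi(s)$.

Call $k$ \emph{good} if $|W^{(1)}(t_k,s_k)|\ge\theta_k$, and \emph{bad} otherwise. The derivative of $W^{(1)}$ in $k$ is $hW_t^{(1)}+O(h^2)$. By (a), the bad indices form blocks of length $O(\theta/h)$, separated by at least $1/h$ good ones. Choose $k_0$ with $|W^{(1)}(t_{k_0},s_{k_0})|\ge0.9$.

\emph{Step 2: the cuts.} We shall take $y^k=Y(k)+e^k$, with $e^{k_0-1}=e^{k_0}=0$ and
\begin{equation}\label{track}
\begin{gathered}
\|e^k\|\le C\theta rh,\qquad\|e^k-e^{k-1}\|\le C\theta rh^2,\\
\|e^{k+1}-2e^k+e^{k-1}\|\le C\theta rh^3\quad\text{if $k$ is good}.
\end{gathered}
\end{equation}
Set $f_k=F(y^k)$. For bad $k$ let $g^k=\nabla F(y^k)$. For good $k$ let $g^k=p^k$, so that by \eqref{nominal} and \eqref{track},
\[
g^k=\nabla F(y^k)-2rh^3W_{st}+o(rh^3).
\]
Fix $j$, evaluate $h,r,s,\theta,W$ at $j$, and let $\Phi_j(z)=r^{-q}(F-\ell_j)(y^j+rz)$. For $\|z\|\le5h$,
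\[
\Phi_j(z)=\tfrac12\|z\|^2+\tfrac{q-2}2\ip Wz^2+2h\ip{W_{st}}z+o(h^2),
\]
the third term being absent if $j$ is bad. Thus $\Phi_j\ge h^2$ on the sphere $\|z\|=5h$. Since $\Phi_j$ is convex and $\Phi_j(0)=0$,
\begin{equation}\label{far}
\Phi_j(z)\ge h\|z\|/5\quad\text{for }\|z\|\ge5h .
\end{equation}

Now let $z=(y^k-y^j)/r$, so that $\sigma(j,k)=r^q\Phi_j(z)$. Suppose that $\|z\|<5h$ and that $j$ or $k-1$ is good. We claim that $k-j=O(1)$. Comparing the norms of $y^k$ and $y^j$ gives $r_k/r_j=1+O(h)$, hence $k-j=O(jh)$ and
\[
s_k-s_j=O(sh)=o(s^{1-1/d}).
\]
The values of $W$ at $j$, $k$ and $k-1$ differ by $O(h)$, so $|W^{(1)}|\ge\theta/2$ at $j$. As $h/\theta=\theta s^{-1/d}$, property (b) gives $s_k-s_j=o(s^{-1/d})$. By (a),
\[
W(t_k,s_k)=W(t_k,s_j)+(s_k-s_j)W_s(t_k,s_j)+o(|s_k-s_j|).
\]
Projecting $z$ onto $\Pi(s_j)^\perp$ gives $0.95|s_k-s_j|\le(5+o(1))h$, and so $|t_k-t_j|\le6<2\pi$. Projecting onto $\Pi(s_j)$ then gives $t_k-t_j=O(h)$, which is the claim.

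It follows that $z=(k-j)hW_t+o(h)$. As $W_t$ is orthogonal to $W$ and $W_{st}$, we get $\Phi_j(z)=\frac12(k-j)^2h^2+o(h^2)$. Together with \eqref{far}, this proves that whenever $j$ or $k-1$ is good,
\begin{equation}\label{slack}
\tfrac13r_j^qh_j^2\le\sigma(j,k)\le r_j^qh_j^2\ \text{ if }|k-j|=1,\qquad
\sigma(j,k)\ge r_j^qh_j^2\ \text{ if }|k-j|\ge2 .
\end{equation}
For bad $j$ we have $\ell_j\le F$, so \eqref{c1} holds. Since $r^qh^2$ decreases, \eqref{c2} holds for every good $k$.

\emph{Step 3: the bad blocks.} We construct $e^k$ by induction, so that it vanishes on entering each bad block. For bad $k$, \emph{define} $y^{k+1}$ as the solution of \eqref{prox} over $\R^n$ with the cuts $k_0,\dots,k$. Compare its objective value with that of $y^k$, using $\fm_k\ge\ell_k$ and $\fm_k(y^k)=\ell_k(y^k)$. This gives
\[
\|y^{k+1}-x^k+g^k\|\le\|y^k-x^k+g^k\|,
\]
so $\|v^{k+1}\|=O(r_kh_k)$. A cut $j$ active at $y^{k+1}$ therefore satisfies
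\[
(F-\ell_j)(y^{k+1})\le(F-\ell_k)(y^{k+1})=O(r_k^qh_k^2).
\]
By \eqref{far}, $\|y^{k+1}-y^j\|=O(r_jh_j)$. Hence $r_j\sim r_k$, $h_j\sim h_k$ and $g^j=\nabla F(y^k)+O(r_kh_k^3)$. The vector $p^k$ is a convex combination of such $g^j$. Subtracting \eqref{nominal} from \eqref{rec}, we obtain
\[
e^{k+1}-e^k=\alpha_{k-1}(e^k-e^{k-1})+O(rh^3).
\]
The constant here does not depend on the one in \eqref{track}, as long as $C\theta$ is small. A block has $O(\theta/h)$ indices, so the first two bounds in \eqref{track} hold throughout it, and at the next index.

Let $m$ be the last index of the block. Until the next block, set
\[
e^{m+i}=\psi(ih_m)\big(e^m+i(e^{m+1}-e^m)\big),
\]
where $\psi$ is a fixed smooth function equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. All of \eqref{track} holds, and the induction continues. Note that $e^k=0$ whenever $|W^{(1)}(t_k,s_k)|\ge1/2$.

\emph{Step 4: the first iterations.} Now fix $k_0$ and let $R\to\infty$. Redefine
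\[
y^{k_0-1}=Y(k_0-1)-Ry^{k_0},\qquad y^{k-1}=-Ry^k\quad(1\le k<k_0).
\]
This adds $\alpha_{k_0-1}Ry^{k_0}$ to $g^{k_0}=p^{k_0}$. For $k>k_0$ we have $\ip{y^{k_0}}{y^k-y^{k_0}}<0$. Indeed, either $e^k=0$ and $\|y^k\|<\|y^{k_0}\|$, or the values of $W$ at $k$ and $k_0$ are at distance at least $0.4$. So $\ell_{k_0}$ is lowered, by $O(R)$, at all later points. It was not active at any bad step, by the estimate on active cuts in Step 3.

For $k<k_0$, we have $p^k=c_ky^k-y^{k+1}$ with $c_k=1+\alpha_{k-1}(1+R)\in[1,R+2]$, where $\alpha_{-1}=0$. Set $g^k=p^k$ and $f_k=\frac12c_k\|y^k\|^2$. Let $j<k_0$ and $k>j$. Then $f_j\ge cR^2$, $\|y^k\|=O(\|y^j\|/R)$ and $f_k=o(f_j)$, and we have
\[
\ell_j(y^k)=-(1+o(1))f_j,\qquad\ell_k(y^j)\le o(f_j).
\]
For the second relation, note that $\ip{g^k}{y^j-y^k}<0$ if $k=j+1$, and $\|g^k\|=O(\|y^j\|/R)$ otherwise. For large $R$, these relations give \eqref{c1} for all pairs and \eqref{c2} for $k\le k_0$. They also show that the new cuts are inactive afterwards. Thus FPCPA1 generates $\{y^k\}$ on any ball $S$ containing this sequence and the origin.

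Finally $\ell_j(0)<0$ for all $j$, since $\ell_j(0)=-(1+o(1))f_j$ for $j<k_0$ and $\ell_j(0)\le r_j^q(1/q-1+o(1))$ for $j\ge k_0$. Hence $f^*\le0$, while $f_k>0$ for all $k$ and $f_k\sim r_k^q/q\ge k^{-\gamma}/q$. For good $k$, \eqref{slack} gives $\varepsilon_k=\sigma(k,k+1)\ge\frac13k^{-2\gamma}$. The good indices have density one, and the bound on $\vartheta_k$ follows.
\end{proof}

\section{The effect of G\"uler's momentum term}\label{s-guler}
G\"uler's term halves the $O(1/k^2)$ part of the estimates in \cite{OuB}. But it removes the dissipation $\frac12\|p^k\|^2$ from \eqref{energy}, and errors of order $1/k$ are then enough to sustain the motion.

\begin{theorem}\label{t-guler}
For every $\mu>0$, there are a Lipschitz convex function on $\R^9$, a ball $S$ and a starting point for which FPCPA2 satisfies $f(y^k)-f^*\ge\mu$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Take $\mu=1$. We first solve \eqref{rec} with both coefficients equal to $1$. Let $\phi_1=2^{1/3}\pi$ and $\phi_2=2^{2/3}\pi$. Define $\bar y^k,\bar p^k\in\mathbb C^4=\R^8$ by their coordinates
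\[
\cot(\phi/2)\,\mathrm e^{\mathrm ik\phi}\quad\text{and}\quad2\sin(\phi/2)\,\mathrm e^{\mathrm i(k+1/2)\phi},\qquad\phi\in\{\phi_1,\phi_1+\pi,\phi_2,\phi_2+\pi\},
\]
respectively. Then $\bar p^k+\bar p^{k-1}=2\bar y^k-\bar y^{k-1}-\bar y^{k+1}$ and
\[
K(j):=\ip{\bar p^k}{\bar y^{k+j}}=\sum_\phi\big(\cos j\phi+\cos(j-1)\phi\big)=2\sum_{i=1}^2\cos\big(2\lfloor j/2\rfloor\phi_i\big).
\]
As $1,2^{1/3},2^{2/3}$ is a basis of a real cubic field, Perron's theorem \cite[Ch.~II]{Sc80} gives $\max_{i=1,2}\operatorname{dist}(m2^{i/3},\mathbb Z)\ge c|m|^{-1/2}$ for all integers $m\ne0$. Therefore
\[
K(0)=K(1)=4,\qquad K(j)\le4-c/|j|\quad(j\ne0,1).
\]

Let $\bar x^k=\bar y^{k+1}+\bar p^k$, $\rho_k=1+(k+1)^{-1/5}$ and $\xi^k=\rho_k(\bar x^k+\bar y^k)$. Set $x^0=y^0=\xi^0/\beta_0$, and for $k\ge1$ define $(x^k,y^k)$ by the nonsingular system
\begin{equation}\label{shadow}
\beta_kx^k+\alpha_ky^k=\xi^k,\qquad(1+\alpha_{k-1}+\beta_{k-1})y^k-x^k=\xi^{k-1}.
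\end{equation}
Then \eqref{center} holds exactly. The pair $(\bar x^k,\bar y^k)$ solves \eqref{shadow} when all $\alpha,\beta,\rho$ are replaced by $1$. Hence $x^k,y^k,p^k$ differ from $\rho_k\bar x^k,\rho_k\bar y^k,\rho_k\bar p^k$ by $O(1/k)$.

The number $T=\frac14\|\bar x^k-\bar y^k\|^2$ does not depend on $k$. Set $g^k=p^k$ and
\[
f_k=(2+T)\rho_k^2-\tfrac14\|x^k-y^k\|^2=2\rho_k^2+O(1/k).
\]
With $m=\min\{j,k\}$, we find
\[
\sigma(j,k)=2(\rho_j-\rho_k)^2+\rho_j\rho_k\big(4-K(k-j)\big)+O(1/m).
\]
Suppose $k\ne j,j+1$. The first term is at least $cm^{-4/5}$ if $|k-j|\ge m^{4/5}$, and the second one is otherwise. So $\sigma(j,k)\ge cm^{-4/5}$ for large $m$. For the remaining pairs, use $x^k-y^k=v^{k+1}+p^k$ and $x^{k+1}-y^{k+1}=\alpha_kv^{k+1}-\beta_kp^k$ to obtain
\[
4\sigma(k,k+1)=(1-\alpha_k^2)\|v^{k+1}\|^2+(1-\beta_k^2)\|p^k\|^2-2(1-\alpha_k\beta_k)\ip{p^k}{v^{k+1}}+O(k^{-6/5}).
\]
Since $\ip{p^k}{v^{k+1}}\to K(1)-K(0)=0$, this lies between $c/k$ and $C/k$ for large $k$. Thus \eqref{c1} and \eqref{c2} hold for indices at least some $k_0\ge1$. As $\ell_j(0)=-2\rho_j^2+O(1/j)$, we may also assume $\ell_j(0)<0$ and $f_j\ge1$ for $j\ge k_0$.

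A ninth coordinate takes care of the first indices. Let $z^k$ be the scalar trajectory of \eqref{rec} with $z^0=0$ and with $\pi_k=\max\{k_0-k,0\}$ in place of $p^k$. It is bounded and nonincreasing, and it decreases strictly up to $k_0$. Let $\chi$ be the $C^1$ convex function which vanishes on $(-\infty,z^{k_0}]$ and whose derivative interpolates linearly the values $\chi'(z^k)=\pi_k$. The quantities
\[
\tilde\sigma(j,k)=\chi(z^k)-\chi(z^j)-\pi_j(z^k-z^j)
\]
vanish for $j,k\ge k_0$, and are at least $c$ for all other pairs $j\ne k$. For $j<\min\{k,k_0\}$,
\[
\tilde\sigma(j,k+1)-\tilde\sigma(k,k+1)=\tilde\sigma(j,k)+(\pi_j-\pi_k)(z^k-z^{k+1})\ge c .
\]
Append $Rz^k$ to $y^k$ and $R\pi_k$ to $g^k=p^k$, and add $R^2\chi(z^k)$ to $f_k$. This adds $R^2\tilde\sigma$ to $\sigma$. For large $R$, conditions \eqref{c1} and \eqref{c2} hold for all indices, every $f_k$ is at least $1$, and every cut is negative at $(0,Rz^{k_0})$. It remains to take a ball $S$ containing this point and the trajectory.
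\end{proof}

\begin{remark}
In Theorems~\ref{t-low} and~\ref{t-guler}, the cuts different from $\ell_k$ stay uniformly below $f_k$ at $y^k$. So $f$ is affine near each test point, and the results hold for every oracle.
\end{remark}

\section{Momentum in the fast level algorithm}\label{s-level}
Let $f_{\inf}\in[-\infty,f^*]$ be a given lower bound and $\kappa$ the level parameter. Put
\[
\fbest^k=\min_{j\le k}f(y^j),\quad\flow^k=\max\{f_{\inf},\min_S\fm_k\},\quad\Delta_k=\fbest^k-\flow^k,\quad l_k=\fbest^k-\kappa\Delta_k .
\]
FLA takes for $y^{k+1}$ the projection of $x^k$ onto $\{x\in S:\fm_k(x)\le l_k\}$. Besides FLA1 and FLA2, we consider constant coefficients $\alpha_k=\alpha$ and $\beta_k=\beta$ in $[0,1)$, and we write
\[
\omega=3\alpha+\beta+\alpha\beta .
\]
The case $\omega=0$ is the level method of \cite{LNN95}.

\begin{theorem}\label{t-lup}
Let $0<\kappa<1$. With constant coefficients, the number of steps of FLA with $\Delta_k>\delta$ is at most $C(MD/\delta)^2$ if $\omega<1$, and at most $C(MD/\delta)^4$ if $\omega=1$. The constant depends only on $\alpha,\beta,\kappa$.
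\end{theorem}

\begin{theorem}\label{t-llow}
Let $0<\kappa\le1$. Consider FLA1, FLA2, or FLA with constant coefficients such that $\omega>1$. There are $c,C>0$ with the following property. For every large $n$, there are a $c$-strongly convex function on $\R^n$ with $C$-Lipschitz gradient, a product $S$ of Euclidean balls, and a starting point, such that $M,D\le C$ and the algorithm run with $f_{\inf}=f^*$ satisfies
\[
f(y^k)-f^*\ge1\quad\text{for all }k\le\mathrm e^{cn}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t-lup}]
The gaps $\Delta_k$ do not increase. As in \cite{LNN95}, split the steps into successive maximal groups in which $\Delta_k\ge\kappa\Delta$, where $\Delta$ is the first gap of the group. Consider a group of $N$ steps with last index $m$, and let $u$ minimize $\fm_m$ over $S$. For $k$ in the group,
\[
\fm_k(u)\le\fbest^m-\Delta_m\le l_k,\qquad M\|v^{k+1}\|\ge\ell_k(y^k)-\ell_k(y^{k+1})\ge\kappa^2\Delta .
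\]
The first relation gives $\ip{p^k}{y^{k+1}-u}\ge0$. Set $y^j=y^0$ for $j<0$, and
\[
\xi_k=\sum_{i\ge0}(-\beta)^i(y^{k+1-i}-u),\qquad d_k=\xi_k-\xi_{k-1}.
\]
Then $\|\xi_k\|\le CD$, $y^{k+1}-u=\xi_k+\beta\xi_{k-1}$, $v^{k+1}=d_k+\beta d_{k-1}$ and, by \eqref{rec}, $p^k=\alpha d_{k-1}-d_k$. Expanding the squares shows that
\[
0\ge-2\ip{p^k}{y^{k+1}-u}=V_k-V_{k-1}+(1-\omega)\|d_k\|^2+\alpha\|d_k-d_{k-1}\|^2,
\]
where $V_k=(1+\beta)(\|\xi_k\|^2-\alpha\|\xi_{k-1}\|^2)+\alpha(2+\beta)\|d_k\|^2=O(D^2)$.

We sum over the group. If $\omega<1$, we get $\sum\|v^{k+1}\|^2\le CD^2$, so $N\le C(MD/\Delta)^2$. If $\omega=1$, then $\alpha>0$ and $\sum\|d_k-d_{k-1}\|^2\le CD^2$. Summation by parts gives
\[
\sum\|d_k\|^2\le CD^2+CD\sum\|d_k-d_{k-1}\|\le CD^2\sqrt N,
\]
so $N\le C(MD/\Delta)^4$. The first gaps of the groups decrease geometrically, and the result follows.
\end{proof}

The next lemma reduces Theorem~\ref{t-llow} to inequalities between scalar products. We denote by $N_{S_0}$ the normal cone of $S_0$.

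\begin{lemma}\label{l-level}
Take coefficients as in Theorem~\ref{t-llow}, and $k_0\ge1$ with $\alpha_{k_0-1}>0$. Let $S_0\subset\R^{n-1}$ be convex and compact, of diameter at most $B$, and let it contain $0,y^0,\dots,y^{N+1}$. For $k_0\le k\le N$, let $q^k\in w_kp^k-N_{S_0}(y^{k+1})$, with $0<w_k\le B$ and $\|q^k\|\le B$. Suppose that $\psi_k(x)=\ip{q^k}{x-y^{k+1}}$ satisfies
\begin{equation}\label{pattern}
\psi_k(y^k)\ge2,\qquad\psi_k(0)\le-2,\qquad
\psi_k(y^j)\le\begin{cases}0&\text{if }j>k,\\ \psi_j(y^j)-1&\text{if }k_0\le j<k,\\ \kappa/2&\text{if }j<k_0.\end{cases}
\end{equation}
Then there is a smooth strongly convex problem over the product of $S_0$ and an interval on which the error of FLA, run with $f_{\inf}=f^*$, is at least $1$ up to step $N$. Its constants depend only on $k_0,B,\kappa$ and the coefficients.
\end{lemma}

\begin{proof}
Append to $y^k$ a coordinate $z^k$ with $z^0=0$, the corresponding coordinate of $p^k$ being $-R^{k+1}$ for $k<k_0$ and $0$ afterwards. By \eqref{rec}, $z^k$ is nondecreasing and bounded in $k$. As $R\to\infty$, we have $z^{k+1}-z^k\sim R^{k+1}$ for $k<k_0$, and $z^{k_0+1}-z^{k_0}\ge\alpha_{k_0-1}R^{k_0}$. Let $x^*=(0,R^{k_0+1})$ and
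\[
\varphi_k(x)=\frac{\ip{p^k}{x-y^{k+1}}}{\ip{p^k}{y^k-y^{k+1}}},\qquad k<k_0 .
\]
The denominator is positive, $\varphi_k(y^j)\to1$ for $j\le k$, and $\varphi_k(x^*)\to-\infty$. Uniformly in $j\ge k+2$, $\varphi_k(y^j)$ tends to $-\infty$ if $k\le k_0-2$, and is negative if $k=k_0-1$. Define
\begin{align*}
f_k&=(1-\kappa/2)^{k+1-k_0},&\ell_k&=f_k(1-\kappa+\kappa\varphi_k)&&(k<k_0),\\
f_k&=1-\kappa+\psi_k(y^k),&\ell_k&=1-\kappa+\psi_k&&(k\ge k_0).
\end{align*}
With $f_{\inf}=f^*=0$, these values give the levels $l_k=(1-\kappa)f_{\min\{k,k_0-1\}}$. Fix a large $R$. Then $\ell_j(y^{k+1})\le l_k$ for $j\le k$, with equality for $j=k$. Moreover $p^k$ is a positive multiple of $g^k=\nabla\ell_k$ plus a normal vector. So $y^{k+1}$ is the required projection.

Add the triple $(x^*,0,0)$ to the triples $(y^k,g^k,f_k)$. By \eqref{pattern} and the properties of $\varphi_k$, all pairs of distinct triples satisfy $\sigma(j,k)\ge c$. By \cite[Theorem~4]{THG17}, finitely many triples are interpolated by an $m$-strongly convex function with $L$-Lipschitz gradient, $m<L$, if and only if
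\[
\sigma(j,k)\ge\frac{\|g^k-g^j\|^2+mL\|y^k-y^j\|^2-2m\ip{g^k-g^j}{y^k-y^j}}{2(L-m)}\quad\text{for all }j,k .
\]
Our data are bounded, so this holds for small $m$ and large $L$ independent of $n$ and $N$. The interpolant has minimum $0$ at $x^*$, and $f_k\ge1$. We take an interval containing $R^{k_0+1}$ and all $z^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-llow}]
In each case, we build $y^k$ and $q^k$ from orthonormal vectors $e_b$, with coefficients whose absolute sums are bounded uniformly in $k$. Apart from the identity $\psi_k(y^{k+1})=0$, conditions \eqref{pattern} will hold with a uniform margin. They then persist for unit vectors with $|\ip{e_b}{e_{b'}}|\le\eta$ for $b\ne b'$, if $\eta$ is a small constant, since all scalar products change by $O(\eta)$. By Hoeffding's inequality for random sign vectors, $\R^{n'}$ contains $\lfloor\mathrm e^{\eta^2n'/4}\rfloor$ such vectors. Lemma~\ref{l-level} then gives the theorem. Unless stated otherwise, $S_0$ is a large ball.

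\emph{FLA1.} Take $y^k=Y^k:=e_k+2e_{k+1}+e_{k+2}$ and let $\bar p^k=2Y^k-Y^{k-1}-Y^{k+1}$. Then $p^k=\bar p^k+o(1)$. The product $K(j)=\ip{\bar p^k}{Y^{k+j}}$ equals $4,1,-2,-1$ for $|j|=0,1,2,3$, and $0$ otherwise. So $q^k=3p^k$ satisfies \eqref{pattern} for large $k_0$.

\emph{FLA2.} The sequences $\bar y^k=Y^k+Y^{k-1}$ and $\bar p^k$ solve \eqref{rec} with both coefficients equal to $1$. Apply \eqref{shadow} with $\rho_k=1$. Then $\ip{p^k}{y^{k+j}}=K(j)+K(j-1)+o(1)$ uniformly in $j$, and the limit is $5$ for $j=0,1$ and nonpositive otherwise. Append the complex coordinate $\mathrm i^k$ to $y^k$, and let $S_0$ be the product of a ball and the unit disc. Write the new coordinate of $p^k$ as $\mathrm i^k+\mathrm i^{k+1}+\iota_k$. By \eqref{rec},
\[
\lambda_k\iota_k+\lambda_{k-1}\iota_{k-1}=(c_0+o(1))\,\mathrm i^k
\]
for a complex constant $c_0$. Summing with alternating signs gives $\iota_k\to0$. Let $q^k=3\big(p^k-(0,\mathrm i^{k+1})\big)$, where the subtracted vector is normal to $S_0$ at $y^{k+1}$. Up to $o(1)$, $\frac13\ip{q^k}{y^{k+j}}$ is $6$ for $j=0$, $5$ for $j=1$, and at most $1$ otherwise. Again \eqref{pattern} holds for large $k_0$.

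\emph{Constant coefficients.} Here $\alpha>0$. For any vectors $\zeta_k$, with $\zeta_{-1}=0$, a solution of \eqref{rec} is given by $y^0=0$ and
\begin{equation}\label{zeta}
p^k=\zeta_{k-1}-\zeta_k,\qquad y^{k+1}=\alpha y^k+\zeta_k+\beta\zeta_{k-1}=\sum_{i=0}^kh_i\zeta_{k-i},
\end{equation}
where $h_0=1$ and $h_i=(\alpha+\beta)\alpha^{i-1}$. We have
\[
\sum_ih_i=\frac{1+\beta}{1-\alpha},\qquad\sum_i(2i-1)h_i=\frac{\omega-1}{(1-\alpha)^2}>0 .
\]
We first build a block along which $\|\zeta_k\|$ grows. Let $0<s<1$, and let $u_i$ be unit vectors with the Gaussian Gram matrix $\ip{u_i}{u_j}=s^{(i-j)^2}$. (This kernel also appears in the counterexample of \cite{FW26}.) Put $\zeta_k=\rho_ku_k$ with $\rho_0=1$. Then
\[
a_k:=\ip{p^k}{y^{k+1}}=\sum_{i=0}^kh_i\rho_{k-i}\big(\rho_{k-1}s^{(i-1)^2}-\rho_ks^{i^2}\big),\qquad k\ge1 .
\]
This is a concave quadratic in $\rho_k$, positive at $\rho_k=0$. Let $\rho_k$ be its positive root. The ratio $\rho_k/\rho_{k-1}$ is then a weighted mean of the numbers $s^{1-2i}$, so it exceeds $s$. Moreover
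\[
G_k\Big(\frac{\rho_k}{\rho_{k-1}}-1\Big)=\sum_{i=0}^kh_i\frac{\rho_{k-i}}{\rho_k}\big(s^{(i-1)^2}-s^{i^2}\big),\qquad G_k=\sum_{i=0}^kh_i\frac{\rho_{k-i}}{\rho_k}s^{i^2}.
\]
Since $\rho_{k-i}/\rho_k\le s^{-i}$, we have $1\le G_k\le\sum_ih_i$, and by dominated convergence $\rho_k/\rho_{k-1}\to1$ uniformly in $k$ as $s\to1$. Choose $I$ with $\sum_{i\le I}(2i-1)h_i>0$ and $(1-\alpha)\sum_{i\le I}h_i>\beta$. For $k\ge I$, the right-hand side of the first identity is at least $(1-s)\big(\sum_{i\le I}(2i-1)h_i+o(1)\big)$. We can thus fix $s$ so that $\rho_k\to\infty$ and $(1-\alpha)G_k>\beta$ for $k\ge I$. Then we fix $m>I$ with $\alpha\rho_{m-1}^2>1$.

The product $\ip{p^k}{\zeta_j}$ has the sign of $\rho_{k-1}s^{1+2(j-k)}-\rho_k$, which decreases in $j$ and is negative for $j\ge k$. This implies $\ip{p^k}{y^k}>0$. Indeed, if $\ip{p^k}{\zeta_{k-1}}\le0$, it follows from \eqref{zeta} and $a_k=0$. Otherwise $\ip{p^k}{\zeta_j}>0$ for all $0\le j<k$, and $y^k$ is a positive combination of these $\zeta_j$.

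Now perturb $\rho_1,\dots,\rho_{m-1}$ so that $a_1,\dots,a_{m-1}$ equal a small positive number. The roots vary continuously, so the strict inequalities persist and $\ip{p^k}{y^k}>a_k$. Repeat this block in orthogonal subspaces:
\[
\zeta_{bm+i}=\rho_i\,u_i\otimes e_b,\qquad u_i\in\R^m,\quad0\le i<m,\quad b\ge0 .
\]
At the junction of two blocks,
\[
\ip{p^m}{y^m}=\rho_{m-1}^2G_{m-1}>a_m=\rho_{m-1}^2(\alpha G_{m-1}+\beta)-1>0 .
\]
For $k\ge1$, both $a_k$ and $\ip{p^k}{y^k}$ have period $m$, and $\ip{p^k}{\zeta_j}\le0$ for all $j\ge k$. By \eqref{zeta}, we conclude that
\[
\ip{p^k}{y^k}>a_k>0,\qquad\ip{p^k}{y^j}\le\alpha a_k\quad(j\ge k+2),\qquad\ip{p^k}{y^j}=0\quad(j\le bm<k).
\]
Take $k_0=1$ and $q^k=w_kp^k$, with weights of period $m$ such that $w_1\gg w_2\gg\dots\gg w_m\gg1$. Then \eqref{pattern} holds with a uniform margin.
\end{proof}

\begin{remark}
The condition $\omega\le1$ reads $\sum_iih_i\le\frac12\sum_ih_i$. By \eqref{zeta}, the displacement $v^{k+1}$ equals $-\sum_ih_ip^{k-i}$. So the mean age of the corrections that make up a displacement must not exceed half a step.
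\end{remark}

\begin{remark}
Only the last cut has a positive multiplier in Theorem~\ref{t-llow}, so the result holds for any bundle management which keeps that cut. With $\kappa=1$ and $\beta=0$, it applies to the heavy-ball method with Polyak step size ALR-HB of \cite[Eq.~(7)]{WJZ23}, for every momentum in $(1/3,1)$.
\end{remark}

\section{Consequence for the fast doubly stabilized algorithm}\label{s-dbl}
FDSA takes for $y^{k+1}$ the minimizer of $\fm_k(x)+\frac{\mu_k}2\|x-x^k\|^2$ over $\{x\in S:\fm_k(x)\le l_k\}$.

\begin{corollary}
If $\mu_k\ge\underline\mu>0$ for all $k$, Theorem~\ref{t-llow} holds for FDSA with the conclusion $f(y^k)-f^*\ge c$. The constants now depend on $\underline\mu$ as well.
\end{corollary}

\begin{proof}
In the examples of Theorem~\ref{t-llow}, $\ell_k(y^{k+1})=l_k$ and $p^k\in g^k/w_k+N_S(y^{k+1})$ with $0<w_k\le C$. Multiply $f$ by a small constant, so that $w_k\le\underline\mu$. Then $\mu_kp^k\in t_kg^k+N_S(y^{k+1})$ with $t_k\ge1$. This is the optimality condition of the FDSA subproblem, with multiplier $t_k-1$ for the level constraint. So FDSA generates the same points as FLA.
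\end{proof}

\section{Concluding remarks}
When the center moves after every oracle call, the accumulated error governs the worst case, and keeping all cuts does not restore the rate $1/k^2$. These are worst-case statements, and they do not conflict with the good results reported in \cite{OuB} on standard test problems. We have not determined the exponent of FPCPA1 for $n\le3$, whether the logarithm in Theorem~\ref{t-up} is needed, or the least dimension in which FPCPA2 fails. The exact dependence on the accuracy when $\omega=1$ also remains open, as does the behavior of FDSA when the proximity parameters may tend to zero.

\end{document}
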